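# Tight bounds for learning random generalized depth three arithmetic circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f=T_1+\dots+T_s$ with $T_i=g_i(\ell_{i1},\dots,\ell_{im})$, where the $g_i$ are homogeneous of degree $d$ and the $\ell_{ij}$ are random linear forms in $n$ variables. Bhargava, Garg, Kayal and Saha recover the $T_i$ from a black box for $f$ in polynomial time, provided that $n\ge(md)^2$, $s\le n^{d/4}$ and the $g_i$ are non-degenerate.

We give an algorithm for every $n\ge 2m$. Below this threshold $f$ does not determine its summands. The running time is $\mathrm{poly}(n,d,s,\Lambda)$, where $\Lambda=\binom{m+\lambda}{\lambda}$ and $\lambda=\lceil\log s/\log(n/m)\rceil$. This is polynomial once $n\ge m^{1+\epsilon}$, whatever the degree. For $n\ge 2md$, the top fan-in may come within a factor $6d$ of the best lower bound given by partial derivatives, which is about $(n/m)^{\lfloor d/2\rfloor}$. The $g_i$ may be arbitrary, in which case a summand that itself splits may be returned in pieces.

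We also prove an unconditional query lower bound over large finite fields, which shows that the dependence on $\Lambda$ is optimal up to a polynomial. In particular, polynomial time is impossible when $s=n=m^{1+o(1)}$.

## 1 Introduction

A reconstruction algorithm receives a black box for a polynomial and must find a small circuit computing it. In the worst case this is hard even at depth three, where it includes tensor rank [Hås90]. Random instances can be much easier. For example, a random tensor of low rank can be decomposed by simultaneous diagonalization [LRA93].

Kayal and Saha [KS19], and then Garg, Kayal and Saha [GKS20], showed how to convert rank-based lower bounds into algorithms for random circuits. Bhargava, Garg, Kayal and Saha [BGKS22] carried this out for sums of polynomials that each depend on few linear forms. Their algorithm needs many more variables than the underlying lower bound does, and it tolerates far fewer summands. We close most of the gap in the number of summands, and we determine how many variables polynomial-time learning requires.

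### 1.1 The model and our results

A *generalized depth three circuit* is an expression
$$f=T_1+\dots+T_s,\qquad T_i=g_i(\ell_{i1},\dots,\ell_{im}),$$
where each $g_i$ is a nonzero homogeneous polynomial of degree $d$ and the $\ell_{ij}$ are linear forms in $\mathbf x=(x_1,\dots,x_n)$.

Throughout, $s\ge2$, $d\ge3$, and the field $\mathbb F$ has characteristic $0$ or greater than $d$. Running times count queries and field operations, and allow one factorization of a univariate polynomial. Put
$$N_k=\binom{n+k-1}{k},\quad M_k=\binom{m+k-1}{k},\quad \rho_k=\frac{N_k}{M_k},\quad \lambda=\left\lceil\frac{\log s}{\log(n/m)}\right\rceil,\quad \Lambda=\binom{m+\lambda}{\lambda}.$$
The largest lower bound on $s$ that the partial derivative method [NW97] gives in this model is $\rho_{\lfloor d/2\rfloor}$.

**Theorem 1.1** (Learning generalized depth three circuits). *Let $n\ge2m$, and suppose that*
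$$s\le\max\Big\{\rho_{\lfloor (d-1)/2\rfloor}^{\,1-\frac{m-1}{n-m}},\ \rho_{\lfloor (d-1)/4\rfloor}\Big\},\qquad\text{or that}\qquad n\ge2md\ \text{ and }\ s\le\frac{\rho_{\lfloor d/2\rfloor}}{6d}.\tag{1}$$
*There is a randomized $\mathrm{poly}(n,d,s,\Lambda)$ time algorithm with the following guarantee. Draw the coefficients of the $\ell_{ij}$ independently and uniformly from a set $S\subseteq\mathbb F$ with $|S|\ge\mathrm{poly}(n,d,s,\Lambda)$. With probability $0.99$, the following hold simultaneously for all $g_1,\dots,g_s$.*

1. *Given a black box for $f$, the algorithm outputs, with probability $0.99$, black boxes for nonzero polynomials $h_1,\dots,h_r$ that refine the circuit. That is, for some partition $P_1,\dots,P_s$ of $[r]$ we have $T_i=\sum_{a\in P_i}h_a$, and each $h_a$ with $a\in P_i$ is a polynomial in $\ell_{i1},\dots,\ell_{im}$.*
2. *If $g_i$ is $k$-indecomposable (Definition 2.1), then $|P_i|=1$, so $T_i$ itself is an output. Here $k\le d/2$ depends only on $n,m,d,s$. This covers the determinant, the permanent, iterated matrix multiplication and the product of the variables.*

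*If $m\ge3$ and the coefficients of the $g_i$ are also drawn from $S$, then with probability $0.9$ the outputs are exactly $T_1,\dots,T_s$.*

If $n\ge\max(2m,m^{1+\epsilon})$, then $m+1\le(n/m)^{1+1/\epsilon}$, and so $\Lambda\le(m+1)^\lambda\le(m+1)s^{1+1/\epsilon}$. For fixed $\epsilon>0$, the running time and $|S|$ are then $\mathrm{poly}(n,d,s)$. Outside this range the factor $\Lambda$ cannot be avoided.

**Theorem 1.2** (Query lower bound). *Let $n\ge2m$ and $\Lambda>2s^2$, and let $\mathbb F$ be finite. Draw all coefficients of the $\ell_{ij}$ and the $g_i$ independently and uniformly from $\mathbb F$. Consider any randomized algorithm that makes at most $q<\Lambda^{1/12}$ adaptive queries to $f$ and outputs a list of $r$ field elements. The list contains $T_1(1,0,\dots,0)$ with probability at most $(qd+r+1)/|\mathbb F|$.*

A learner yields such a list when its output black boxes are evaluated at one point, and it needs $s$ steps just to list them. So, over large finite fields and in the range (1) with $m\ge3$, recovering the summands of a random circuit costs $(s\Lambda)^{\Theta(1)}$, up to factors $\mathrm{poly}(n,d)$.

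For example, take $s=n=m^{1+o(1)}$. Then $\omega(1)\le\lambda\le\lceil\log_2n\rceil$, so $\Lambda\ge(m/\lambda)^\lambda=n^{\omega(1)}$. The condition $n\ge m^{1+\Omega(1)}$ for polynomial time is therefore best possible.

**Corollary 1.3** (Sums of determinants and of products). *Fix $\epsilon>0$ and let $\mathbb F$ be finite. Draw the coefficients of all linear forms from a set of size at least $\mathrm{poly}(n,s)$. With high probability, the following circuits can be properly learned in randomized time $\mathrm{poly}(n,s,\log|\mathbb F|)$:*

1. *sums of $s$ determinants of $d\times d$ matrices of linear forms, if $n\ge d^{2+\epsilon}$ and $s\le(n/3d^2)^{\lfloor(d-1)/2\rfloor}$;*
2. *sums of $s$ products of $d$ linear forms, if $n\ge d^{1+\epsilon}$ and $s\le(n/3d)^{\lfloor(d-1)/2\rfloor}$.*

For the first class, [BGKS22] requires $n\ge d^6$. For the second, [KS19] requires $n\ge(3d)^2$ and $s\le(n/3d)^{d/3}$.

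**Remarks.**

1. The hypothesis $n\ge2m$ is necessary. Otherwise the spans of the linear forms of $T_1$ and $T_2$ share a nonzero form $\ell$, and any multiple of $\ell^d$ can be moved from one summand to the other.
2. Exact recovery is impossible for arbitrary $g_i$. If every $g_i$ is $z_1^d+z_2^d$, the $2s$ powers can be paired up at will.
3. For $m,d\le n^{o(1)}$, the permitted top fan-in rises from $n^{d/4}$ to $n^{(1-o(1))\lfloor d/2\rfloor}$. For all parameters, our algorithm also learns every circuit that is non-degenerate in the sense of [BGKS22] (Remark 2.5).

### 1.2 Techniques and proof overview

Let $W_i$ be the span of $\ell_{i1},\dots,\ell_{im}$, and let $\mathbb F[W_i]_k$ be the space of degree $k$ forms in its elements.

**The algorithm.** As in [GKS20, BGKS22], we decompose a space of derivatives of $f$ using its adjoint algebra. In [BGKS22] an assumption on the $g_i$ makes this algebra trivial. We show that it is commutative for every $f$. Its primitive idempotents are therefore unique, and they refine the circuit whenever the spaces $\mathbb F[W_i]_k$ are independent.

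**Independence.** The range of parameters depends on how many generic spaces $\mathbb F[W_i]_k$ are independent. We use two arguments.

- The first degenerates the sum of all but one of the spaces to a space spanned by monomials, and counts those monomials. It is nearly sharp for $n\gg m$, but weak at $n=2m$.
- The second starts from one polynomial vanishing on $W_2,\dots,W_s$ and differentiates it with respect to the coefficients of the linear forms. Each derivative loses only one subspace, and one linear factor repairs that loss. This works down to $n=2m$.

To reach $k=d/2$ for even $d$, we show that a polynomial whose degree $k$ derivatives lie in $\bigoplus_i\mathbb F[W_i]_k$ has no cross terms between different $W_i$.

**The lower bound.** We degenerate the space spanned by the queries to a monomial space as well. If it is small, all its monomials are supported on a few coordinate subspaces of dimension $m$. It follows that $T_2+\dots+T_s$ takes independent uniform values on the queries, which hides $T_1$.

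**Comparison with previous works.** The overall plan and the use of the adjoint algebra come from [KS19, GKS20, BGKS22]. In [BGKS22] independence is proved with Nisan–Wigderson designs, which is the source of the restrictions $n\ge(md)^2$ and $s\le n^{d/4}$.

Several of our tools have classical origins.

- For $k=1$ our algebra is Harrison's center of a form [Har75]. Kleppe [Kle05] used it to obtain unique maximal splittings, and also considered higher-order analogues.
- Lemma 3.2 is a dual form of the Eakin–Sathaye theorem [ES76], and its proof is in the spirit of [HT03].
- Differentiation in parameter directions is borrowed from work on Seshadri constants [EKL95]. Multiplication by linear forms is standard for subspace arrangements, as in [DS02].
- The even degree case extends the idea behind the FOOBI algorithm [DCC07] and its generalization [JLV23].
- We handle adaptive queries with Patarin's H-coefficient argument [Pat08].

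### 1.3 Related work

For $m=1$ the problem is symmetric tensor decomposition. There the exponent $\lfloor d/2\rfloor$ is already known for generic inputs of constant order [LRA93, DCC07, JLV23], and we claim no improvement. For $m>1$ it is also called symmetric block term decomposition, which Kileel and Pereira [KP19] approach by a nonconvex power method.

Chandra et al. [CGK+24] made the learning framework robust to noise and applied it to subspace clustering. Bhaskara et al. [BEG+24] proved a robust form of the independence of the spaces $\mathbb F[W_i]_k$ for smoothed real subspaces and constant $k$. We work with exact data, but we need bounds in which $k$ grows.

Kaplan, Shpilka and Tal [KST26] give worst-case algorithms for sums of powers. Their proper algorithms need the degree to be polynomially larger than the top fan-in, whereas here $s$ may be exponential in $d$. We know of no earlier superpolynomial query lower bound for random generalized depth three circuits.

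### 1.4 Roadmap of the paper

Section 2 gives the algorithm and analyzes it under two conditions on the linear forms. Section 3 verifies these conditions for random forms and proves Theorem 1.1 and Corollary 1.3. Section 4 proves Theorem 1.2, and Section 5 lists open problems. Appendix A describes two standard subroutines.

## 2 The learning algorithm and its analysis

Write $R_t=\mathbb F[\mathbf x]_t$. Let $\mathcal D_t=\mathbb F[\mathbf y]_t$ act on polynomials through $y_a=\partial/\partial x_a$. For $t\le d$, the pairing $\mathcal D_t\times R_t\to\mathbb F$ is perfect, and $t$-th powers of linear forms span $R_t$.

For $D\in\mathcal D_t$ we have $D\ell^t=t!\,D(\ell)$, where $D(\ell)$ is the value of $D$ at the coefficient vector of $\ell$. Hence $D$ kills $\mathbb F[W]_t$ exactly when it vanishes on $W$.

For $h\in R_d$, let
$$\Delta_t(h)=\{Dh: D\in\mathcal D_{d-t}\}\subseteq R_t$$
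be the space of its derivatives of *degree* $t$. Since differential operators commute,
$$Dh=0\iff D\,\Delta_t(h)=0\qquad(D\in\mathcal D_t).\tag{2}$$
The case $t=1$ shows that $h$ is a polynomial in the elements of $\Delta_1(h)$.

Fix $k$ with $1\le k\le d/2$. Let $\widehat h(\mathbf x,\mathbf x')$ be the part of $h(\mathbf x+\mathbf x')$ of degree $k$ in $\mathbf x$. For a point $\mathbf p$,
$$\widehat h(\mathbf x,\mathbf p)=\frac{(\mathbf p\cdot\mathbf y)^{d-k}}{(d-k)!}\,h\in\Delta_k(h),\qquad \widehat h(\mathbf p,\mathbf p)=\binom dk h(\mathbf p).\tag{3}$$

### 2.1 Non-degeneracy conditions

Neither condition involves the $g_i$.

1. Each $W_i$ has dimension $m$, and the sum $\mathbb F[W_1]_k+\dots+\mathbb F[W_s]_k$ is direct.
2. *(Required only if $d=2k$.)* Every $h\in R_d$ with $\Delta_k(h)\subseteq\sum_i\mathbb F[W_i]_k$ belongs to $\sum_i\mathbb F[W_i]_d$.

**Definition 2.1.** A *$k$-splitting* of a degree $d$ form $g$ is an expression $g=h_1+\dots+h_r$, with nonzero degree $d$ forms $h_a$, such that the sum of the spaces $\Delta_k(h_a)$ is direct. We call $g$ *$k$-indecomposable* if every $k$-splitting has $r=1$.

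Under Condition 1, $f=T_1+\dots+T_s$ is a $k$-splitting.

**Lemma 2.2.** *If $g=\sum_a h_a$ is a $k$-splitting and $k\le t\le d-k$, then $\Delta_t(g)=\bigoplus_a\Delta_t(h_a)$.*

*Proof.* Suppose that $\sum_a u_a=0$ with $u_a\in\Delta_t(h_a)$. Applying any $D\in\mathcal D_{t-k}$ gives $Du_a=0$ for all $a$, so every $u_a$ is zero. Thus the sum is direct, and it clearly contains $\Delta_t(g)$.

For the same reason the spaces $\Delta_{d-t}(h_a)$ are independent. Given $a$ and $D\in\mathcal D_{d-t}$, there is therefore a $D'\in\mathcal D_{d-t}$ that agrees with $D$ on $\Delta_{d-t}(h_a)$ and kills the other spaces. By (2), $D'g=Dh_a$. $\square$

### 2.2 The algorithm

Let $U=\Delta_k(f)$. We define $\mathcal A\subseteq\mathrm{End}(U)$ as follows.

- If $d>2k$, let $V=\Delta_{k+1}(f)$. Then $\phi\in\mathcal A$ if some $\psi\in\mathrm{End}(V)$ satisfies $\phi(\partial_{x_a}v)=\partial_{x_a}\psi(v)$ for all $a$ and all $v\in V$.
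- If $d=2k$, let $\mathcal H=\{h\in R_d:\Delta_k(h)\subseteq U\}$. Then $\phi\in\mathcal A$ if for every $h\in\mathcal H$ some $h'\in\mathcal H$ satisfies $\phi(Dh)=Dh'$ for all $D\in\mathcal D_k$.

In both cases $\mathcal A$ is a linear space that contains the identity and is closed under composition.

**Lemma 2.3.** *For every $\phi\in\mathcal A$ there is a unique $f_\phi\in R_d$ with $\phi(Df)=Df_\phi$ for all $D\in\mathcal D_{d-k}$. Moreover, $\mathcal A$ is commutative.*

*Proof.* A degree $d$ form is determined by its derivatives of order $d-k$, which gives uniqueness. For $d=2k$, existence follows from $f\in\mathcal H$.

For $d>2k$, consider the multilinear form
$$\beta(v_1,\dots,v_d)=\partial_{v_1}\cdots\partial_{v_k}\,\phi(\partial_{v_{k+1}}\cdots\partial_{v_d}f)=\partial_{v_1}\cdots\partial_{v_{k+1}}\,\psi(\partial_{v_{k+2}}\cdots\partial_{v_d}f).$$
It is symmetric in $v_{k+1},\dots,v_d$ and also in $v_1,\dots,v_{k+1}$, so it is fully symmetric. Take $f_\phi(\mathbf x)=\beta(\mathbf x,\dots,\mathbf x)/d!$.

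To prove commutativity, view $U^*$ as a quotient of $\mathcal D_k$. For $G\in\mathcal D_{d-2k}$, define $C_G:U^*\to U$ by $E\mapsto EGf$. This is well defined by (2). For $\phi\in\mathcal A$ and $E,E'\in\mathcal D_k$ we have $E'(\phi C_GE)=E'EGf_\phi$. So, in dual bases, $C_G$ and $\phi C_G$ are symmetric matrices, and therefore $\phi C_G=C_G\phi^{\mathsf T}$.

Applying this identity to $\phi\phi'$, $\phi'$ and $\phi$ in turn gives
$$\phi\phi'C_G=C_G\phi'^{\mathsf T}\phi^{\mathsf T}=\phi'C_G\phi^{\mathsf T}=\phi'\phi\,C_G.$$
The images of the maps $C_G$ span $U$, so $\phi\phi'=\phi'\phi$. $\square$

---

**Algorithm 1** Splitting a generalized depth three circuit

**Input:** a black box for $f\in R_d$, and the parameter $k$.

**Output:** black boxes for $h_1,\dots,h_r$.

1. Compute an explicit basis of $U$, and of $V$ or $\mathcal H$ as appropriate.
2. Compute a basis of $\mathcal A$ by solving linear equations.
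3. Compute the primitive idempotents $\theta_1,\dots,\theta_r$ of $\mathcal A$.
4. On input $\mathbf p$, the $a$-th black box computes $\widehat f(\mathbf x,\mathbf p)\in U$, applies $\theta_a$, evaluates the result at $\mathbf x=\mathbf p$, and divides by $\binom dk$.

---

**Theorem 2.4.** *Assume the conditions of Section 2.1 and $|\mathbb F|\ge\mathrm{poly}(N_k,d)$. Algorithm 1 runs in time $\mathrm{poly}(N_k,d)$. For all $g_1,\dots,g_s$, with probability $0.99$ its output satisfies items 1 and 2 of Theorem 1.1.*

*Proof.* We have $N_{k+1}\le N_{2k}\le N_k^2$, so every linear system has size $\mathrm{poly}(N_k)$. The subroutines of Appendix A give the running time and the success probability. By (3) and Lemma 2.3, the $a$-th black box computes $h_a=f_{\theta_a}$.

By Lemma 2.2, $U=\bigoplus_i\Delta_k(T_i)$. Let $\Theta_i$ be the projection onto the $i$-th summand. We claim that $\Theta_i\in\mathcal A$.

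- If $d>2k$, then also $V=\bigoplus_i\Delta_{k+1}(T_i)$. The $i$-th projection of $V$ serves as $\psi$.
- If $d=2k$, let $h\in\mathcal H$. By Condition 2, $h=\sum_ih^{(i)}$ with $h^{(i)}\in\mathbb F[W_i]_d$. By Condition 1, $\Theta_i(Dh)=Dh^{(i)}$ for all $D\in\mathcal D_k$. In particular $h^{(i)}\in\mathcal H$.

In a finite-dimensional commutative algebra, every idempotent is the sum of a unique set of primitive idempotents. Hence $\Theta_i=\sum_{a\in P_i}\theta_a$ for some partition $P_1,\dots,P_s$ of $[r]$. Since $f_{\Theta_i}=T_i$, we get $T_i=\sum_{a\in P_i}h_a$.

For $a\in P_i$, the space $\Delta_k(h_a)=\theta_aU$ is a nonzero subspace of $\mathbb F[W_i]_k$. So $h_a\ne0$ and $\Delta_1(h_a)\subseteq W_i$, which gives $h_a\in\mathbb F[W_i]_d$. This proves item 1.

The spaces $\theta_aU$ are independent. In the coordinates $z_j=\ell_{ij}$, the expression $\sum_{a\in P_i}h_a$ is therefore a $k$-splitting of $g_i$. This proves item 2. $\square$

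**Remark 2.5.** For $d>2k$, the proof uses only that $\dim W_i=m$ and that the spaces $\Delta_k(T_i)$ are independent. Suppose that a circuit meets the conditions of [BGKS22, Section 2.1] with derivatives of order $k_0$, and put $k=\min(k_0,d-1-k_0)$. Their second condition gives this independence, because $\dim\Delta_t(h)=\dim\Delta_{d-t}(h)$ for all $h$. By Lemma 2.2, their third condition makes each $g_i$ $k$-indecomposable. So Algorithm 1 recovers the summands of every such circuit.

## 3 Non-degeneracy of random circuits

Assume $n\ge2m$. Call an integer $k\ge1$ *admissible* if one of the following holds:

- **(a)** $d>2k$ and $sM_k\le\binom{n-m+k}{k}$;
- **(b)** $d>2k$ and $s\le\rho_{\lfloor k/2\rfloor}$;
- **(c)** $d=2k$, $n\ge2md$ and $s\le\rho_k/(6d)$.

We will use the estimate
$$\binom{n-b+k-1}{k}\ge\Big(1-\frac bn\Big)^kN_k\ge\Big(1-\frac{bk}{n}\Big)N_k\qquad(0\le b<n).\tag{4}$$
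It shows, for instance, that (c) implies the inequality $sM_k\le\binom{n-m+k}{k}$ in (a).

The next lemma is over the algebraic closure $\overline{\mathbb F}$. Call a subspace of a polynomial representation of $GL_n$ *stable* if it is mapped into itself by every substitution, invertible or not, that sends each $x_a$ to a linear combination of $x_1,\dots,x_a$.

**Lemma 3.1.** *Let $\mathcal Y$ be a $GL_n$-invariant family of subspaces of a finite-dimensional polynomial representation. If some subspace $Z$ meets every member of $\mathcal Y$ nontrivially, then so does some stable subspace of the same dimension.*

*Proof.* The subspaces of dimension $\dim Z$ with this property form a nonempty, closed, $GL_n$-invariant subset of a Grassmannian. By Borel's fixed point theorem [Bor91, Theorem 10.4], a connected solvable group acting on a nonempty projective variety has a fixed point. Apply this to the group of invertible triangular substitutions. The singular triangular substitutions lie in its Zariski closure, so they also preserve the fixed subspace. $\square$

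A stable subspace of $R_t$ is spanned by monomials, because diagonal substitutions preserve it. For $t\le d$, its set of monomials is closed under replacing one factor $x_b$ by $x_a$ with $a<b$. To see this, substitute $x_b+x_a$ for $x_b$ and use the assumption on the characteristic.

### 3.1 Non-degeneracy of random circuits: Condition 1

**Lemma 3.2.** *If $(s-1)M_k<\binom{n-m+k}{k}$, then Condition 1 holds for some $W_1,\dots,W_s$ over $\overline{\mathbb F}$.*

*Proof.* Choose the subspaces one at a time. Let $Z$ be the sum of the spaces $\overline{\mathbb F}[W_i]_k$ chosen so far. Suppose that $Z$ meets $\overline{\mathbb F}[W]_k$ nontrivially for every $W$ of dimension $m$.

By Lemma 3.1, some stable $Z_0$ with $\dim Z_0\le(s-1)M_k$ does the same. Then $Z_0$ contains a monomial in $x_{n-m+1},\dots,x_n$. By stability, it contains all $\binom{n-m+k}{k}$ monomials of degree $k$ in $x_1,\dots,x_{n-m+1}$. This is a contradiction. $\square$

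**Lemma 3.3.** *Let $n\ge2m$, $2e\le k$ and $(s-1)M_e<N_e$. Let the coefficients of the $\ell_{ij}$ be independent indeterminates, and let $K$ be the field they generate over $\mathbb F$. Then Condition 1 holds over $K$.*

*Proof.* Let $L_i$ be the $n\times m$ coefficient matrix of $\ell_{i1},\dots,\ell_{im}$. Define homogeneous ideals of $K[\mathbf y]$ by
$$I_i=\{P:P(L_i\mathbf z)=0\},\qquad I_B=\bigcap_{i\in B}I_i,\qquad I_\emptyset=K[\mathbf y].$$

*Step 1: one derivative loses one subspace.* We show that every operator $\xi=y_a\,\partial/\partial y_b$ satisfies
$$\xi I_B\subseteq I_B+\sum_{i\in B}I_{B\setminus\{i\}}.\tag{5}$$
Let $\delta_i=\sum_{c=1}^m(L_i)_{ac}\,\partial/\partial(L_i)_{bc}$. This is a derivation of $K$, and we apply it to polynomials coefficient by coefficient. Take $P\in I_B$ and $i,j\in B$. Applying $\delta_i$ to the identity $P(L_j\mathbf z)=0$ and using the chain rule gives
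$$\delta_iP\in I_j\quad(j\ne i),\qquad\qquad \delta_iP+\xi P\in I_i.$$
Hence $\xi P+\sum_{i\in B}\delta_iP\in I_B$, and each $\delta_iP$ lies in $I_{B\setminus\{i\}}$. This proves (5).

*Step 2: reaching all forms of degree $e$.* Fix $B=\{2,\dots,s\}$, and let $J_t$ be the sum of the ideals $I_{B\setminus A}$ over all $A\subseteq B$ with $|A|\le t$. By (5), $\xi J_t\subseteq J_{t+1}$. Since $(s-1)M_e<N_e$, the ideal $J_0$ contains a nonzero form $P$ of degree $e$.

An operator $\mathbf y^\alpha(\partial/\partial\mathbf y)^\gamma$ with $|\alpha|=|\gamma|=t$ differs from a product of $t$ operators $\xi$ by operators of the same shape with smaller $t$. By induction on $t$, it maps $J_0$ into $J_t$. Take $t=e$, and let $\mathbf y^\gamma$ be a monomial of $P$. Then $(\partial/\partial\mathbf y)^\gamma P$ is a nonzero constant, so $J_e$ contains every monomial $\mathbf y^\alpha$ of degree $e$.

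*Step 3: repairing the lost subspaces.* By Step 2, $K[\mathbf y]_k$ is spanned by products $Q\nu$, where $Q\in I_{B\setminus A}$ with $|A|\le e$, and $\nu$ is a monomial of degree $k-e\ge e$.

Assign a separate linear factor of $\nu$ to each $i\in A$. Since $n\ge2m$, we have $W_1\cap W_i=0$. So we can replace that factor by a linear form that agrees with it on $W_1$ and vanishes on $W_i$. The new product lies in $I_B$ and is congruent to $Q\nu$ modulo $I_1$. Therefore $K[\mathbf y]_k\subseteq I_1+I_B$.

An element of $K[W_1]_k\cap\sum_{i\ge2}K[W_i]_k$ is killed by the degree $k$ parts of both $I_1$ and $I_B$, so it is zero. The same argument applies with any index in place of $1$. $\square$

**Corollary 3.4.** *If $k$ is admissible, then random linear forms over $S$ satisfy Condition 1 with probability at least $1-ksM_k/|S|$.*

*Proof.* Condition 1 says that the $sM_k$ products $\ell_{i1}^{\alpha_1}\cdots\ell_{im}^{\alpha_m}$ with $|\alpha|=k$ are linearly independent. Use Lemma 3.2 in cases (a) and (c), and Lemma 3.3 with $e=\lfloor k/2\rfloor$ in case (b). They show that some $sM_k\times sM_k$ minor of the coefficient matrix of these products is a nonzero polynomial. Its degree is $ksM_k$, so the Schwartz–Zippel lemma gives the claim. $\square$

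### 3.2 Non-degeneracy of random circuits: Condition 2

Assume (c), so that $d=2k$, $k\ge2$ and $n\ge4km$. Put $c=2\lfloor k/2\rfloor$. Identify $R_k\otimes R_k$ with the polynomials of bidegree $(k,k)$ in $(\mathbf x,\mathbf x')$. Define a linear map $\pi$ on this space by setting, for linear forms $u,v$,
$$\pi\big(u(\mathbf x)^kv(\mathbf x')^k\big)=\big(u(\mathbf x)v(\mathbf x')-u(\mathbf x')v(\mathbf x)\big)^{c}\,\big(u(\mathbf x)v(\mathbf x)\big)^{k-c}.$$
The right side has degree $k$ in the coefficients of each of $u$ and $v$, so $\pi$ is well defined by polarization. It commutes with linear substitutions applied to both sets of variables. We need two further properties.

- Since $c$ is even, $\pi(H(\mathbf x,\mathbf x'))=\pi(H(\mathbf x',\mathbf x))$.
- Since $c>0$, we have $\pi(\widehat h)=0$ for $h=\ell^d$, and hence for all $h\in R_d$.

For a space $W$ of linear forms of dimension $w\ge2$, let $\Pi(W)=\pi(\mathbb F[W]_k\otimes\mathbb F[W]_k)$. Consider all products of $c$ minors $u(\mathbf x)v(\mathbf x')-u(\mathbf x')v(\mathbf x)$ and $2k-2c$ forms $u(\mathbf x)$, with the linear forms ranging over $W$. Their span is the Schur module of shape $(2k-c,c)$. In characteristic $0$ or greater than $2k$ it is irreducible, of dimension
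$$\frac{2k-2c+1}{2k-c+1}\binom{w+2k-c-1}{2k-c}\binom{w+c-2}{c}$$
(see [Ful97, Chapter 8] and [Gre80]). The space $\Pi(W)$ is a nonzero submodule, so it is the whole module. This gives
$$\dim\Pi(W)\ge\frac1{k+1}\binom{w+k-1}{k}\binom{w+k-2}{k}.\tag{6}$$
Indeed, equality holds for $c=k$. For $c=k-1$, the ratio of the two sides is $\frac{3k(w+k)}{(k+2)(w+k-2)}\ge1$.

**Lemma 3.5.** *Over $\overline{\mathbb F}$, let $Z\subseteq\Pi(R_1)$ be a subspace with $\dim Z<N_k^2/(6d)$. Then $Z\cap\Pi(W)=0$ for some $W$ of dimension $2m$.*

*Proof.* Suppose not. Put $w=n-2m\ge2m$ and $X=\langle x_1,\dots,x_w\rangle$. By Lemma 3.1, some stable $Z_0$ with $\dim Z_0=\dim Z$ contains a nonzero element of $\Pi(\langle x_{w+1},\dots,x_n\rangle)$.

By stability, we stay in $Z_0$ when we substitute arbitrary elements of $X$ for $x_{w+1},\dots,x_n$ in this element. The results span a $GL(X)$-submodule of $\Pi(X)$. It is nonzero, because the substituted forms can be chosen independent. Hence $\Pi(X)\subseteq Z_0$.

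Now (6), together with (4) for $b=2m$ and $b=2m+1$, gives
$$\dim Z_0\ge\frac1{k+1}\cdot\frac{N_k}2\cdot\frac{N_k}4\ge\frac{N_k^2}{6d}.$$
This is a contradiction. $\square$

**Lemma 3.6.** *In case (c), random linear forms over $S$ satisfy both conditions with probability at least $1-2s^2dN_k^2/|S|$.*

*Proof.* For $i\ne j$, let
$$Z_{ij}=\pi\Big(\sum_{l\ne i,j}\mathbb F[W_l]_k\otimes R_k\Big).$$
This space does not depend on $W_i$ or $W_j$, and its dimension is at most $(s-2)M_kN_k<N_k^2/(6d)$.

Fix the other subspaces. List a basis of $Z_{ij}$, followed by the images of a basis of $\Pi(\langle z_1,\dots,z_{2m}\rangle)$ under substitution of the $2m$ linear forms of $T_i$ and $T_j$. By Lemma 3.5, this list is independent for some choice of those forms. Its independence is witnessed by a minor of degree at most $dN_k^2$. By the Schwartz–Zippel lemma and Corollary 3.4, with the stated probability Condition 1 holds and
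$$Z_{ij}\cap\Pi(W_i\oplus W_j)=0\qquad\text{for all }i\ne j.\tag{7}$$

Assume this, and suppose that $\Delta_k(h)\subseteq\bigoplus_l\mathbb F[W_l]_k$. The polynomial $\widehat h$ is symmetric in $\mathbf x$ and $\mathbf x'$. So by (3) it has a unique expression
$$\widehat h=\sum_{l,l'}H_{ll'},\qquad H_{ll'}\in\mathbb F[W_l]_k\otimes\mathbb F[W_{l'}]_k,\qquad H_{l'l}(\mathbf x,\mathbf x')=H_{ll'}(\mathbf x',\mathbf x).$$
Fix $i\ne j$. The map $\pi$ sends every term with an index outside $\{i,j\}$ into $Z_{ij}$. From $\pi(\widehat h)=0$ and (7) we get
$$\pi(H_{ii})+2\pi(H_{ij})+\pi(H_{jj})=0.$$
In coordinates adapted to $W_i\oplus W_j$, the three terms have degrees $2k$, $k$ and $0$ in the variables from $W_i$. Hence $\pi(H_{ij})=0$.

Let $\mathbf p$ be a common zero of $W_j$ and $\mathbf p'$ a common zero of $W_i$. Every $H\in\mathbb F[W_i]_k\otimes\mathbb F[W_j]_k$ satisfies
$$\pi(H)(\mathbf p+\mathbf p',\mathbf p')=H(\mathbf p,\mathbf p'),$$
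as one checks on $u(\mathbf x)^kv(\mathbf x')^k$ with $u\in W_i$ and $v\in W_j$. Since $W_i\cap W_j=0$, these values determine $H$. So $H_{ij}=0$ for all $i\ne j$, and
$$\binom dkh=\sum_iH_{ii}(\mathbf x,\mathbf x)\in\sum_i\mathbb F[W_i]_d.\qquad\square$$

### 3.3 Summands that are recovered whole

**Lemma 3.7.** *For every $k\le d/2$, the degree $d$ determinant, permanent and iterated matrix multiplication polynomials are $k$-indecomposable, and so is $z_1\cdots z_d$. For $k<d/2$, so are the elementary symmetric polynomials of degree $d$.*

*Proof.* Let $h$ be a part of a $k$-splitting of $g$. By Lemma 2.2, $\Delta_{d-k}(h)\subseteq\Delta_{d-k}(g)$, and differentiating gives the same inclusion in all lower degrees. By (2), every homogeneous operator of order at most $d-k$ that kills $g$ also kills $h$. Note that $d-k\ge2$. It suffices to deduce that $h$ is a multiple of $g$.

*Product.* The operators $\partial_a^2$ force $h$ to be multilinear.

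*Determinant and permanent.* Products of two derivatives from one row or one column force $h$ to be a combination of permutation monomials. The operators $\partial_{ab}\partial_{a'b'}\pm\partial_{ab'}\partial_{a'b}$ then relate the coefficients of any two permutations that differ by a transposition.

*Iterated matrix multiplication.* View $g$ as the sum over the source-to-sink paths of a layered graph. Products of two derivatives from one layer, or from non-adjacent edges of consecutive layers, force $h$ to be a combination of paths. The operators $\partial_{ab}\partial_{bc}-\partial_{ab'}\partial_{b'c}$ equate the coefficients of paths that differ in one vertex.

*Elementary symmetric polynomials.* We may assume $m>d$, and again $h$ is multilinear. Divide any $d+1$ indices into pairs $(a_i,b_i)$, with one index $c$ left over if $d$ is even. Let $D=\prod_i(\partial_{a_i}-\partial_{b_i})$, multiplied by $\partial_c$ if $d$ is even. The order of $D$ is $\lfloor d/2\rfloor+1\le d-k$.

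The polynomial $Dg$ is antisymmetric in every pair and has degree less than the number of pairs, so $Dg=0$. Hence $Dh=0$. Applying $\partial_{a_i}$ for all pairs but one shows that any two monomials of $h$ that differ in one variable have equal coefficients. $\square$

**Lemma 3.8.** *Assume the conditions of Section 2.1 and $m\ge3$. If the coefficients of $g_i$ are drawn from $S$, then $|P_i|=1$ with probability at least $1-M_k^2/|S|$.*

*Proof.* Write $M=M_k$.

*The case $d>2k$.* For an $m$-variate form $g$, let $C_G$ be the symmetric $M\times M$ matrix of the map $E\mapsto EGg$, where $E$ has order $k$ and $G$ has order $d-2k$. Consider the linear system in $\phi\in\mathrm{End}(\mathbb F[\mathbf z]_k)$ which says that every $\phi C_G$ is symmetric.

Scalars are solutions. A nontrivial $k$-splitting of $g$ gives a non-scalar solution, namely any map that is the identity on $\Delta_k(h_1)$ and zero on the other spaces $\Delta_k(h_a)$. The coefficients of the system are linear in $g$. By the Schwartz–Zippel lemma, applied to a minor of size $M^2-1$, it is enough to find one $g$ over $\overline{\mathbb F}$ for which all solutions are scalar.

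Fix $\ell_0\ne0$. Since $m\ge3$, there are independent first-order operators $D,D'$ that kill $\ell_0$. Take $g=\ell_0^d+\ell_1^d+\dots+\ell_M^d$ with generic $\ell_1,\dots,\ell_M$. Then $\ell_1^k,\dots,\ell_M^k$ form a basis, in which the coordinate vector $w$ of $\ell_0^k$ has no zero entry. Up to a nonzero constant,
$$C_G=\mathrm{diag}\big(G(\ell_1),\dots,G(\ell_M)\big)+G(\ell_0)\,ww^{\mathsf T}.$$
For $G=D^{d-2k}$ and $G'=D'^{\,d-2k}$, the matrix $C_{G'}C_G^{-1}$ is diagonal with distinct entries. Any solution $\phi$ satisfies
$$\phi C_{G'}C_G^{-1}=C_{G'}\phi^{\mathsf T}C_G^{-1}=C_{G'}C_G^{-1}\phi,$$
so $\phi$ is diagonal. An operator that does not vanish at $\ell_0$ then shows that $\phi ww^{\mathsf T}$ is symmetric. So $\phi$ is scalar.

*The case $d=2k$.* For $g=\ell_1^d+\dots+\ell_M^d$ as above, the map $E\mapsto Eg$ is invertible. So $\Delta_k(T_i)=\mathbb F[W_i]_k$ with probability at least $1-M/|S|$. In that event $\ell^d\in\mathcal H$ for every $\ell\in W_i$.

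Let $a\in P_i$. By the definition of $\mathcal A$, the form $(E,E')\mapsto(E\ell^k)\,(E'\theta_a\ell^k)$ on $\mathcal D_k$ is symmetric. Hence $\theta_a\ell^k$ is a multiple of $\ell^k$, and it equals $0$ or $\ell^k$ because $\theta_a$ is idempotent.

So at each point of $W_i$, one of the two degree $k$ polynomial maps $\ell\mapsto\theta_a\ell^k$ and $\ell\mapsto\ell^k-\theta_a\ell^k$ vanishes. Since $|\mathbb F|>2k$, one of them vanishes identically. It is not the first, as $\theta_a\Theta_i=\theta_a\ne0$. Therefore $\theta_a=\Theta_i$. $\square$

### 3.4 From non-degeneracy to learning

*Proof of Theorem 1.1.* We first check that (1) provides an admissible $k$. We have
$$\rho_k=\prod_{i=m}^{n-1}\Big(1+\frac ki\Big),\qquad \frac1{M_k}\binom{n-m+k}{k}=\prod_{i=m}^{n-m}\Big(1+\frac ki\Big)\ge\rho_k^{\,1-\frac{m-1}{n-m}},$$
because the second product keeps the largest $n-2m+1$ of the $n-m$ factors of the first. So the two bounds inside the maximum in (1) give (a) and (b), respectively, for $k=\lfloor(d-1)/2\rfloor$. The last alternative in (1) gives (c) for even $d$. By (4), it gives (a) for odd $d$.

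Run Algorithm 1 with the least admissible $k$. The theorem follows from Theorem 2.4, Corollary 3.4 and Lemmas 3.6–3.8 once we show that
$$N_k\le n^2s^6\Lambda^4.\tag{8}$$

Let $e\ge1$ be least with $\rho_e\ge s$. Either $2e$ is admissible by (b), or $2e\ge d/2$. In both cases $k\le2e$. Thus
$$N_k\le N_e^2\qquad\text{and}\qquad N_e\le nN_{e-1}\le nsM_{e-1}.$$
Now compare the products
$$\rho_{e-1}=\prod_{i=0}^{e-2}\frac{n+i}{m+i}<s\qquad\text{and}\qquad M_{e-1}=\prod_{i=0}^{e-2}\frac{m+i}{1+i}.$$

- For $i<m$, we have $\frac{n+i}{m+i}\ge\frac{n+m}{2m}\ge\sqrt{n/m}$. So at most $2\lambda$ such indices occur, and they contribute at most $M_{2\lambda}\le\Lambda^2$ to $M_{e-1}$.
- For $i\ge m$, we have $\frac{m+i}{1+i}\le1+\frac{2m}{m+i}\le\big(\frac{n+i}{m+i}\big)^2$. So these indices contribute at most $s^2$.

Hence $M_{e-1}\le s^2\Lambda^2$, and (8) follows. $\square$

*Proof of Corollary 1.3.* Here $m=d^2$ or $m=d$, and $s\ge2$ forces $n>3m$. For $k=\lfloor(d-1)/2\rfloor\le m/2$,
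$$\frac1{M_k}\binom{n-m+k}{k}=\prod_{i=0}^{k-1}\frac{n-m+1+i}{m+i}\ge\Big(\frac n{3m}\Big)^k.$$
So $k$ is admissible, and the preceding proof gives black boxes for the $T_i$ in polynomial time.

For products, apply black-box factorization [KT90]. For determinants, pass to the essential variables [Kay11] and apply the equivalence test of [GGKS19]. Over a finite field of size at least $\mathrm{poly}(d)$ and characteristic not dividing $d(d-1)$, that test takes a black box for a polynomial equivalent to the $d\times d$ determinant and finds an equivalence in randomized polynomial time. $\square$

## 4 A matching lower bound

Linear functionals on $R_d$, and in particular evaluations at points, are elements of $\mathcal D_d$. We show that a small space of functionals stays independent on $\sum_{i\ge2}\mathbb F[W_i]_d$.

**Lemma 4.1.** *Let $m\ge2$ and $t=\lceil m/2\rceil$. Let $u$ be an integer with $0\le u\le m-t$ and $s-1\ge(20n/m)^u$. Let $Q\subseteq\overline{\mathbb F}[\mathbf y]_d$ be a subspace with $\dim Q<\binom{t+u+1}{u+1}$. Then there are $m$-dimensional spaces $W_2,\dots,W_s$ such that no nonzero element of $Q$ vanishes on all of them.*

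*Proof.* The forms vanishing on $W_2\cup\dots\cup W_s$ make up a subspace, and these subspaces form a $GL_n$-invariant family. By Lemma 3.1, applied in the variables $\mathbf y$, it suffices to treat stable $Q$.

No monomial of $Q$ has degree greater than $u$ in $y_{t+1},\dots,y_n$. Otherwise we could replace $u+1$ of those factors by any monomial of degree $u+1$ in $y_1,\dots,y_{t+1}$, which would give $\binom{t+u+1}{u+1}$ monomials of $Q$.

Next we find $s-1$ subsets of $[n]$ of size $m$, all containing $[t]$, such that any $u$ further indices lie together in one of them. For $u=0$, one set is enough. For $u\ge1$, cut $[n]\setminus[t]$ into blocks of size $\lfloor(m-t)/u\rfloor\ge m/(6u)$, the last block possibly smaller. There are at least $u$ and at most $7un/m$ blocks. Take the union of $[t]$ with each choice of $u$ blocks, padded to size $m$. The number of sets is at most $(7\mathrm e\,n/m)^u\le s-1$.

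Let $W_2,\dots,W_s$ be the corresponding coordinate subspaces, with repetitions if needed. Every monomial of $Q$ is supported on one of them. A polynomial that vanishes on a coordinate subspace has no monomial supported on it. So only $0\in Q$ vanishes on them all. $\square$

*Proof of Theorem 1.2.* We first choose the parameters. Since $2s^2<\Lambda\le2^{m+\lambda}\le2^m\cdot2s$, we have $s<2^m$, and in particular $m\ge2$. Put
$$t=\lceil m/2\rceil,\qquad u=\left\lfloor\frac{\log(s-1)}{\log(20n/m)}\right\rfloor.$$
Then $40^u<2^m$, so $u\le m-t$. Also $(n/m)^{6(u+1)}\ge(20n/m+1)^{u+1}>s$, so $\lambda\le6(u+1)$. The quantity $\binom{a+b}{b}$ is submultiplicative in each of $a$ and $b$. Hence
$$q^{12}<\Lambda\le\binom{2t+6(u+1)}{6(u+1)}\le\binom{t+u+1}{u+1}^{12}.$$
So Lemma 4.1 applies to every space of dimension at most $q$.

Fix at most $q$ points whose evaluation functionals on $R_d$ are independent. Form the matrix of values, at these points, of the products $\ell_{i1}^{\alpha_1}\cdots\ell_{im}^{\alpha_m}$ with $i\ge2$ and $|\alpha|=d$. By Lemma 4.1, its rank equals the number of points for some choice of linear forms over $\overline{\mathbb F}$. By the Schwartz–Zippel lemma, the same holds for random forms with probability at least $1-qd/|\mathbb F|$. When it does, the values of $T_2+\dots+T_s$ at these points are independent and uniform over the choice of $g_2,\dots,g_s$.

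Now fix the coins of the algorithm. We may skip any query whose functional depends linearly on earlier ones, since its answer is already known. The algorithm becomes a decision tree with $|\mathbb F|$ children at each internal node. The depths $q_\tau\le q$ of its leaves satisfy $\sum_\tau|\mathbb F|^{-q_\tau}=1$.

Each leaf $\tau$ specifies a fixed list of queries and answers. By the previous argument, for every value of $T_1$,
$$\Pr[\text{the algorithm reaches }\tau\mid T_1]\ge\Big(1-\frac{qd}{|\mathbb F|}\Big)|\mathbb F|^{-q_\tau}.$$
The value $T_1(1,0,\dots,0)$ is uniform unless all the $\ell_{1j}$ vanish at that point. So it avoids the list written at $\tau$ with probability at least $1-(r+1)/|\mathbb F|$. Summing over the leaves, the algorithm fails with probability at least $1-(qd+r+1)/|\mathbb F|$. $\square$

## 5 Conclusion and open problems

In the range (1), the cost of recovering the summands of a random generalized depth three circuit is governed, up to a polynomial, by $\Lambda$. Three questions remain open.

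1. **Larger top fan-in.** For $n$ close to $2m$ we reach only $s=\rho_{\lfloor(d-1)/4\rfloor}$. Can the factor $2$ in the degree in Lemma 3.3 be removed? Going substantially beyond $\rho_{\lfloor d/2\rfloor}$ appears to need a method other than partial derivatives.
2. **Structured summands.** Theorem 1.2 uses random $g_i$, and says nothing about determinants or products. What is the least number of variables for which Corollary 1.3 holds?
3. **Noise.** Our independence proofs give no bounds on singular values. Do they have robust versions for growing $k$?

## A Linear algebra with black boxes

Both subroutines draw their random field elements from a set $S$ of size $\mathrm{poly}(N_k,d)$.

**Computing $\Delta_t(f)$.** For a point $\mathbf p$, the degree $t$ part of $f(\mathbf x+\mathbf p)$ equals $(\mathbf p\cdot\mathbf y)^{d-t}f/(d-t)!$. Its value at any $\mathbf x$ is the coefficient of $\tau^t$ in $f(\tau\mathbf x+\mathbf p)$, which costs $d+1$ queries. Its coefficients are found by interpolation at the $N_t$ nonnegative integer points with coordinate sum $t$.

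As $\mathbf p$ varies, these polynomials span $\Delta_t(f)$. By the Schwartz–Zippel lemma, a random $\mathbf p$ gives a polynomial outside any fixed proper subspace with probability at least $1-d/|S|$. So $N_t$ random points give a spanning set with probability at least $1-dN_t/|S|$.

**Computing the primitive idempotents.** The commutative algebra $\mathcal A$ is the product of the local algebras $\theta_a\mathcal A$. It has at most $\dim\mathcal A\le N_k^2$ algebra homomorphisms to $\overline{\mathbb F}$. They take distinct values on a random $\phi\in\mathcal A$ with probability at least $1-N_k^4/|S|$.

The minimal polynomial of $\phi$ on $\theta_aU$ is a power of an irreducible polynomial. Its roots are the values at $\phi$ of the homomorphisms that factor through $\theta_a\mathcal A$. When all the values are distinct, these minimal polynomials are pairwise coprime, so $U=\bigoplus_a\theta_aU$ is the primary decomposition of $\phi$. One factorization of the minimal polynomial of $\phi$ then yields this decomposition, and with it the projections $\theta_a$.
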